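\documentclass[11pt,a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\OO}[1]{\mathcal{O}\left(#1\right)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\title{A short proof of the reconstruction guarantee for a sparse FFT on random rank-1 lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

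\begin{abstract}
K\"ammerer, Krahmer, and Volkmer showed that a multivariate trigonometric polynomial with $s$ unknown frequencies from a candidate set $\Gamma$ can be reconstructed, with probability at least $1-\delta$, from fewer than $37\,s\ln(|\Gamma|/\delta)$ samples along random rank-1 lattices. Their assumptions are that $|\Gamma|\ge 8$ and that $\Gamma$ lies in a box of edge length at most $10.33\,s$. Their proof uses a refined form of Hoeffding's inequality, separate estimates for false positives and false negatives, and an explicit bound on prime gaps completed by a finite computation.

In this paper the theorem is derived from a single union bound and Bertrand's postulate. The algorithm and its computational complexity are unchanged. The constant $37$ becomes $32$, and the assumptions are relaxed to $|\Gamma|\ge 3$ and edge length at most $16\,s$.
\end{abstract}

\section{Introduction}

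Computing the Fourier coefficients of a periodic function from point values is a basic task in numerical analysis. For frequencies on a full grid, it is solved by the fast Fourier transform (FFT). In high spatial dimensions $d$, however, full grids are far too large, and one often works with the space $\Pi_I$ of trigonometric polynomials
\begin{equation}\label{eq:p}
p(\bx)=\sum_{\bk\in I}\hat p_{\bk}\,\e^{2\pi\ii\bk\cdot\bx},\qquad \hat p_{\bk}\in\C,
\end{equation}
for a small frequency set $I\subset\Z^d$. We put $\hat p_{\bk}:=0$ for $\bk\notin I$. A sparse FFT has to find the non-zero coefficients without knowing $I$. It is given only a sparsity bound $s\ge|I|$ and a finite set $\Gamma\subset\Z^d$ of candidates, which may have many more than $s$ elements.

Much of the work on this problem takes $\Gamma$ to be a tensor product grid, see, e.g., \cite{Iwe13,InKa14,NaSoWa19} and the recent paper~\cite{ChLy26}. Other candidate sets can be handled by sampling along rank-1 lattices, cf.~\cite{KaPoVo21}. For a known frequency set, K\"ammerer~\cite{Kae19} analyzed unions of such lattices with random generating vectors. On this basis, K\"ammerer, Krahmer, and Volkmer~\cite{KKV} designed a transform that detects the unknown frequencies by a majority vote among the lattices and computes their coefficients as medians. Their main theorem \cite[Theorem~1.1]{KKV} assumes that $I\subset\Gamma$, that $|\Gamma|\ge8$, and that $\Gamma$ lies in a box of edge length at most $10.33\,|I|$. It guarantees success with probability at least $1-\delta$ from fewer than $37\,|I|\,(\ln|\Gamma|-\ln\delta)$ samples.

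The contribution of this paper is a short proof of that theorem, in the following slightly stronger form. Algorithm~\ref{alg:sfft}, which is recalled in Section~\ref{sec:background}, is \cite[Algorithm~2]{KKV}.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $s\in\N$ and $\delta\in(0,1)$, and let $I,\Gamma\subset\Z^d$ satisfy $|I|\le s$, $|\Gamma|\ge3$, and
\begin{equation}\label{eq:box}
I\cup\Gamma\subset\prod_{j=1}^d[a_j,b_j],\qquad \max_{j=1,\ldots,d}(b_j-a_j)\le 16\,s.
\end{equation}
There are a prime $M$ and an odd number $L$, depending only on $s$, $|\Gamma|$, and $\delta$, such that $L$ independent random rank-1 lattices of size $M$ have the following properties. Together they contain fewer than
\[
32\,s\,(\ln|\Gamma|-\ln\delta)
\]
sampling nodes. With probability at least $1-\delta$, simultaneously for all $p\in\Pi_I$, Algorithm~\ref{alg:sfft} applied to the values of $p$ at these nodes returns exactly the frequencies $\bk\in\Gamma$ with $\hat p_{\bk}\ne0$ and their coefficients $\hat p_{\bk}$. The algorithm always needs fewer than
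\[
C\,(s\log s+d\,|\Gamma|)\,(\ln|\Gamma|-\ln\delta)
\]
arithmetic operations, where $C>0$ is an absolute constant.
\end{theorem}

\begin{remark}
For $s=|I|$ and $I\subset\Gamma$, Theorem~\ref{thm:main} contains \cite[Theorem~1.1]{KKV}. Since $I\subset\Gamma$ is not required, it also contains the extension in \cite[Remark~1.2]{KKV}, where only the frequencies in $I\cap\Gamma$ are identified. As in~\cite{KKV}, arithmetic is exact, and comparisons and reductions modulo $M$ count as single operations.
\end{remark}

\begin{table}[tb]
\centering
\begin{small}
\begin{tabular}{p{3.1cm}p{6.2cm}p{3.9cm}}
\toprule
step & proof in \cite{KKV} & Section~\ref{sec:proof}\\
\midrule
correctness of\newline the output
& false positives, false negatives, and\newline coefficients treated in turn\newline (Lemmas 2.4, 2.5, Corollaries 2.6, 2.7)
& one majority condition
\\[.5em]
probability\newline of aliasing
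& \cite[Lemma~3.1]{Kae19}, Hoeffding's inequality\newline with a mean-dependent exponent,\newline monotonicity of that exponent\newline (Lemma 2.1, Theorem 2.2)
& one union bound over\newline systems of congruences
\\[.5em]
lattice size
& $M\le\frac{127}{11}|I|$, from \cite[Proposition~5.4]{Du18}\newline and a finite computation
& Bertrand's postulate
\\
\bottomrule
\end{tabular}
\end{small}
\caption{Ingredients of the two proofs. Both use the aliasing formula~\eqref{eq:alias} and the same operation count.}
\label{tab:comparison}
\end{table}

The only earlier proof of \cite[Theorem~1.1]{KKV} that we know of is the original one, and Table~\ref{tab:comparison} compares it with ours. There are two simplifications. First, every kind of error forces the generating vectors to solve one of a limited number of systems of linear congruences. Counting these systems bounds the failure probability at once, without a case distinction or Hoeffding's inequality~\cite{Hoe63}. Second, we choose the prime $M$ first and then take as many lattices as the sample budget permits. A larger prime leaves room for fewer lattices, but each of them aliases less often, and this compensates sufficiently over a whole interval $(16s,32s]$. In~\cite{KKV}, the number of lattices is fixed independently of the prime. The prime must then be shown to lie close to $10.33\,|I|$, which is done with Dusart's explicit estimates~\cite{Du18}.

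The probabilistic ideas that we use are known. The probability of a single congruence is computed as in \cite[Lemma~3.1]{Kae19}; this is an instance of universal hashing~\cite{CaWe79}. Hashing followed by medians is the principle of CountSketch~\cite{ChChFa04}. Estimating the failure probability of a median by counting subsets of the repetitions is standard, cf., e.g., \cite{GoLE22,GoSuMa22} and \cite[Lemma~5]{ChLy26}. The closest argument is due to Pan, Cai, Dick, Goda, and Kritzer \cite[Lemma~4.3 and Corollary~4.4]{PCDGK26}. They apply such a count to aliasing within a known weighted hyperbolic cross, which corresponds to $I=\Gamma$ and lattices with more than $|\Gamma|$ nodes, in order to bound approximation errors in Korobov spaces. Our Lemma~\ref{lem:failure} is the analogous count for an unknown set $I$ and a large set $\Gamma$. What we add is that this count, combined with the above choice of parameters, proves the full theorem of~\cite{KKV}, including its constants.

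\section{Identifying frequencies and Fourier coefficients from random rank-1 lattice samples}

\subsection{Rank-1 lattices and the algorithm -- background}\label{sec:background}

The rank-1 lattice of size $M\in\N$ with generating vector $\bz\in\Z^d$ is
\[
\Lambda(\bz,M):=\{j\bz/M\bmod\boldsymbol{1}\colon j=0,\ldots,M-1\}\subset\T^d .
\]
By $L$ independent random rank-1 lattices of size $M$ we mean $\Lambda(\bz_1,M),\ldots,\Lambda(\bz_L,M)$, where $\bz_1,\ldots,\bz_L$ are independent and uniformly distributed in $\{0,\ldots,M-1\}^d$. Their union has at most $LM$ nodes.

For $p\in\Pi_I$ and $\bk\in\Z^d$, the $\ell$th lattice yields the estimate
\begin{equation}\label{eq:alias}
\hat p_{\bk}^{(\ell)}
:=\frac1M\sum_{j=0}^{M-1}p\Big(\frac{j\bz_\ell}{M}\Big)\,\e^{-2\pi\ii j\bk\cdot\bz_\ell/M}
=\hat p_{\bk}+\sum_{\substack{\bh\in I\setminus\{\bk\}\\ (\bh-\bk)\cdot\bz_\ell\equiv0\ (\mathrm{mod}\ M)}}\hat p_{\bh}
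\end{equation}
of $\hat p_{\bk}$. The second equality is the classical aliasing formula. It follows by inserting~\eqref{eq:p}, since for $n\in\Z$ the geometric sum $\frac1M\sum_{j=0}^{M-1}\e^{2\pi\ii jn/M}$ equals $1$ if $M$ divides $n$ and $0$ otherwise.

The estimate depends on $\bk$ only through $\bk\cdot\bz_\ell\bmod M$, so one FFT per lattice serves all candidates. Algorithm~\ref{alg:sfft} computes these estimates and combines them. We call its output \emph{correct} if $\tilde I=\{\bk\in\Gamma\colon\hat p_{\bk}\ne0\}$ and $\check p_{\bk}=\hat p_{\bk}$ for all $\bk\in\tilde I$.

\begin{algorithm}[tb]
\caption{The sparse FFT of \cite[Algorithm~2]{KKV}, for lattices of equal size.}\label{alg:sfft}
\begin{tabular}{p{1.5cm}p{4.9cm}p{6.6cm}}
Input: & $\Gamma\subset\Z^d$ & candidate set\\
& $\Lambda(\bz_1,M),\ldots,\Lambda(\bz_L,M)$ & rank-1 lattices, $L$ odd\\
& $p(j\bz_\ell/M)$ & values of $p$ at all lattice nodes
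\end{tabular}
\begin{algorithmic}[1]
\For{$\ell=1,\ldots,L$}
\State Compute $\hat g^{(\ell)}_r:=\frac1M\sum_{j=0}^{M-1}p(j\bz_\ell/M)\,\e^{-2\pi\ii jr/M}$, $r=0,\ldots,M-1$, by an FFT.
\EndFor
\State Set $\tilde I:=\emptyset$.
\For{$\bk\in\Gamma$}
\State Look up $\hat p^{(\ell)}_{\bk}=\hat g^{(\ell)}_{\bk\cdot\bz_\ell\bmod M}$ for $\ell=1,\ldots,L$.
\If{at least $L/2$ of these values are non-zero}\label{line:vote}
\State Add $\bk$ to $\tilde I$ and set $\check p_{\bk}:=\operatorname{median}_\ell\operatorname{Re}\hat p^{(\ell)}_{\bk}+\ii\,\operatorname{median}_\ell\operatorname{Im}\hat p^{(\ell)}_{\bk}$.\label{line:median}
\EndIf
\EndFor
\end{algorithmic}
\begin{tabular}{p{1.5cm}p{4.9cm}p{6.6cm}}
Output: & $\tilde I$, $(\check p_{\bk})_{\bk\in\tilde I}$ & frequencies and their coefficients
\end{tabular}
\end{algorithm}

We use three textbook facts without proof. By Bertrand's postulate, for every integer $n\ge1$ there is a prime in $(n,2n]$, see \cite[Chapter~2]{AiZi}. A discrete Fourier transform of any length $M\ge2$ can be computed in $\OO{M\log M}$ operations~\cite{Blu70}. The median of $L$ real numbers can be computed in $\OO{L}$ operations~\cite{BFPRT73}. The last two facts enter only the operation count.

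\subsection{A single union bound and the reconstruction guarantee}\label{sec:proof}

\begin{lemma}[Probability of an incorrect output]\label{lem:failure}
Let $M$ be a prime, and let $I,\Gamma\subset\Z^d$, $|I|\le s$, lie in a common box whose edges are shorter than $M$. Take $L=2m-1$ independent random rank-1 lattices of size $M$, where $m\in\N$. The probability that the output of Algorithm~\ref{alg:sfft} is incorrect for some $p\in\Pi_I$ is at most
\[
\frac{|\Gamma|}{4}\Big(\frac{4s}{M}\Big)^m .
\]
\end{lemma}

\begin{proof}
If at least $m$ of the $2m-1$ estimates $\hat p^{(\ell)}_{\bk}$ equal $\hat p_{\bk}$, then $\bk$ passes the test in line~\ref{line:vote} exactly when $\hat p_{\bk}\ne0$, and the medians in line~\ref{line:median} give $\hat p_{\bk}$. An incorrect output therefore requires at least $m$ wrong estimates for some candidate. By~\eqref{eq:alias}, there are then a frequency $\bk\in\Gamma$, a set $S\subset\{1,\ldots,L\}$ with $|S|=m$, and frequencies $\bh_\ell\in I\setminus\{\bk\}$, $\ell\in S$, such that
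\begin{equation}\label{eq:system}
(\bh_\ell-\bk)\cdot\bz_\ell\equiv0\pmod M\qquad\text{for all }\ell\in S.
\end{equation}
This condition does not involve $p$.

Fix one such system. Each vector $\bh_\ell-\bk$ has a non-zero component of absolute value less than $M$, which is invertible modulo the prime $M$. Whatever the other components of $\bz_\ell$ are, exactly one value of the corresponding component solves the $\ell$th congruence. By independence, \eqref{eq:system} holds with probability $M^{-m}$.

There are at most $|\Gamma|\binom Lm s^m$ systems, and $\binom Lm=\frac12\big[\binom L{m-1}+\binom Lm\big]\le 2^{L-1}=4^{m-1}$. The union bound gives the assertion.
\end{proof}

It remains to pick a prime and to spend the sample budget.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $T:=\ln|\Gamma|-\ln\delta$, so that $T>1$. By Bertrand's postulate, there is a prime $M=16\rho s$ with $1<\rho\le2$. Let $L=2m-1$ be the largest odd number with
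\[
LM<32\,s\,T,\qquad\text{that is,}\qquad \rho L<2T.
\]
Then $L\ge1$, and the bound on the number of nodes holds by construction.

Maximality gives $\rho(2m+1)\ge2T$, and hence $\rho m\ge T-1$. Moreover, $\e^\rho\le4\rho=M/(4s)$, because the exponential function is convex and the inequality holds at $\rho=1$ and $\rho=2$. By~\eqref{eq:box}, Lemma~\ref{lem:failure} applies and bounds the failure probability by
\[
\frac{|\Gamma|}{4}\Big(\frac{4s}{M}\Big)^m
\le\frac{|\Gamma|}{4}\,\e^{-\rho m}
\le\frac{|\Gamma|}{4}\,\e^{1-T}
=\frac{\e}{4}\,\delta<\delta .
\]

The algorithm computes $L$ FFTs of length $M$. For each candidate, it computes $L$ inner products of length $d$, one vote, and at most two medians. This takes $\OO{L(M\log M+d\,|\Gamma|)}$ operations. Since $L<2T$ and $M\log M=\OO{1+s\log s}$, the operation count follows.
\end{proof}

\begin{remark}
The constants were chosen so that the only numerical facts needed are $\e<4$ and $\e^2<8$. If the edge lengths in~\eqref{eq:box} are at most $11\,s$, which still covers the setting of~\cite{KKV}, then $32$ can be replaced by $26$. To see this, take a prime $M=13\rho s$ with $\frac{11}{13}<\rho\le\frac{22}{13}$ and the largest odd $L$ with $\rho L<2T$, that is, with $LM<26\,s\,T$. Convexity gives $\e^\rho\le\frac{13}{4}\rho=M/(4s)$, since $\e^{11/13}<2.75$ and $\e^{22/13}<5.5$. The rest of the proof is unchanged.
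\end{remark}

\begin{remark}
Lemma~\ref{lem:failure} also yields the success probability for the particular parameters used to prove \cite[Theorem~1.1]{KKV}. There $s=|I|$, $M>10.33\,s$, and $L>2.22\,T$. Thus $m\ln\frac{M}{4s}>1.11\cdot0.94\,T>T$, and the failure probability is less than $\delta/4$. For that fixed $L$, however, combining it with a bound $M\le 20.66\,s$ of Bertrand type would give a constant above $45$ in the number of samples. This is why we let $L$ depend on $M$.
\end{remark}

\end{document}
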